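# The Critical Context Length of Neural Network based Universal Discrete Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural DUDE trains a network on the very sequence it has to denoise, using an unbiased estimate of the denoising loss. For data of length $n$, existing analysis reaches contexts of radius $k\approx\sqrt n$, whereas supervised learning would allow $k\approx n$. We show that, for every fixed architecture, the true limit is $k=n^{3/4}$. Below this exponent, the estimated loss concentrates on the true loss uniformly over all real weights and all clean sequences. Above it, a single perceptron can recover almost every symbol hidden from it, and minimizing the estimated loss removes no noise. The exponent rises to $1$ for clean sequences with a flat spectrum, and for bounded networks that sample their decisions. It falls to $1/2$ for narrow networks of logarithmic depth. The main tool is a small-ball inequality that holds simultaneously for all linear filters of the noisy sequence.

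## 1 Introduction

A universal discrete denoiser knows the memoryless channel that corrupted its input, and nothing about the clean data. The DUDE of Weissman et al. (2005) keeps separate counts for each two-sided context of radius $k$, which confines it to $k=O(\log n)$. Neural DUDE (Moon et al., 2016) replaces the counts by one network that sees the context but not the center symbol. The same "blind spot" underlies later self-supervised denoisers (Krull et al., 2019; Batson and Royer, 2019).

How much context can such a network safely use? Moon (2017) asked this by studying the uniform deviation between the estimated and true losses, and arrived at the condition $k=o(\sqrt n)$ for a fixed architecture. Ordentlich (2013) proved mean-square concentration for one fixed denoiser with $k=o(n)$, but his exponential bounds also stop at $o(\sqrt n)$. He further showed that denoisers computing a global parity defeat the estimator. We know of no uniform guarantee for neural denoisers beyond $\sqrt n$.

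A fixed architecture has only $O(k)$ parameters, so one might expect the limit to be $k\approx n$. However, each noisy symbol is both a label and a feature for $2k$ other labels. We determine the effect of this double role, up to factors $n^{\varepsilon}$.

| Network and decision rule | Clean sequences | Critical $k$ |
|---|---|---|
| Fixed architecture, argmax | all | $n^{3/4}$ |
| Fixed architecture, argmax | flat spectrum | $n$ |
| Fixed architecture, bounded weights, sampled decision | all | $n$ |
| Constant width, logarithmic depth, argmax | all | $n^{1/2}$ |

In particular, a perceptron with $2k$ inputs can fit nearly $k^{4/3}$ independently corrupted labels. The classical capacity is linear in $k$ (Cover, 1965). So is the capacity found numerically for one-sided prediction of a random bit sequence (Schröder et al., 1996).

Several of our tools are borrowed. Separating large and small weights is standard for threshold functions (Servedio, 2007). Balancing small-ball probabilities against nets follows Rudelson and Vershynin (2008). Our Fourier estimate follows Halász (1977) and Rudelson and Vershynin (2015). The new ingredients are the scale selection that produces the exponent $3/4$, the decoupling that it permits, and the matching construction.

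Section 2 fixes notation and Section 3 states the results. Section 4 derives the theorems from three lemmas. Section 5 lists open questions, and the Appendix proves the lemmas and two propositions.

## 2 Notations and Preliminaries

All alphabets are finite. An individual sequence $x^n\in\mathcal X^n$ passes through a known memoryless channel $\Pi$ and yields $Z^n\in\mathcal Z^n$. We assume that $\Pi$ has full row rank and **strictly positive entries**. The loss function is $\Lambda:\mathcal X\times\hat{\mathcal X}\to\mathbb R$.

Let $\mathcal S$ be the set of maps $s:\mathcal Z\to\hat{\mathcal X}$. Full row rank gives an estimated loss $\mathbf L(z,s)$ such that

$$r_i(s)=\mathbf L(Z_i,s)-\Lambda(x_i,s(Z_i))$$

has mean zero for every $s$ and every $x_i$. The vectors $r_i$ are independent and bounded.

Indices are taken modulo $n$, and $2k<n$. Any other boundary convention changes the averages below by $O(k/n)$. The letters $C,c$ denote positive constants that depend only on $\Pi,\Lambda,\mathbf L$ and $\varepsilon$, unless stated otherwise.

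### 2.1 Neural DUDE

The network reads the one-hot encoding of $(Z_{i+j})_{0<|j|\le k}$. It has $L\ge0$ fully connected hidden layers with $N$ ReLU units in total, and one output for each $s\in\mathcal S$. The *architecture* is the list of layer widths. The weights and biases $\mathbf w$ are arbitrary real numbers. Biases can be simulated with one extra unit per layer.

Let $s_i[\mathbf w]$ be the rule with the largest output, with ties broken in a fixed order. Define

$$\bar{\mathbf L}_n[\mathbf w]=\frac1n\sum_i\mathbf L(Z_i,s_i[\mathbf w]),\qquad \bar\Lambda_n[\mathbf w]=\frac1n\sum_i\Lambda\big(x_i,s_i[\mathbf w](Z_i)\big),$$

$$\Delta_n=\sup_{\mathbf w}\big|\bar{\mathbf L}_n[\mathbf w]-\bar\Lambda_n[\mathbf w]\big|.$$

As in Moon (2017), $\hat{\mathbf w}$ denotes a minimizer of $\bar{\mathbf L}_n$. In practice one trains on a surrogate of $\bar{\mathbf L}_n$. A bound on $\Delta_n$ applies to whichever network that training returns.

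## 3 Main Results

Fix $0<\varepsilon<1/4$ throughout.

**Theorem 1.**

*(a) If $k\le n^{3/4-\varepsilon}$, then for every architecture and every $x^n$,*

$$\mathbb E\Big(\bar\Lambda_n[\hat{\mathbf w}]-\min_{\mathbf w}\bar\Lambda_n[\mathbf w]\Big)\le C\,2^Nn^{-\varepsilon/100}.$$

*(b) Take the binary symmetric channel with crossover probability $\delta\in(0,1/2)$, and Hamming loss. If $k\ge n^{3/4+\varepsilon}$, there are clean sequences $x^n$ such that, for every architecture and with probability tending to one,*

$$\min_{\mathbf w}\bar\Lambda_n[\mathbf w]=o(1),\qquad\text{while}\qquad\bar\Lambda_n[\hat{\mathbf w}]=\delta+o(1)\ \text{ for every minimizer }\hat{\mathbf w}.$$

*Remark.* The critical exponent is therefore $3/4$ whenever $N=o(\log n)$. To see where it comes from, put $\rho\approx n/k$. The center symbol can be recovered from a long moving average if the value of that average is known, and these values have only $\rho$ degrees of freedom. A second filter can store them and play them back from tones in the clean sequence. That filter admits new noise with $\rho^2$ degrees of freedom, which a third filter stores. The remaining noise has $\rho^3$ degrees of freedom and variance $\rho^3/k$. It is negligible if $\rho^3\ll k$. If $\rho^3\gg k$, it can be neither neglected nor stored.

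Part (a) rests on uniform concentration. Call $x^n$ *flat* if there are numbers $q_x$ such that

$$\Big|\sum_{j\le t}(\mathbb 1\{x_j=x\}-q_x)e^{\mathrm i\omega j}\Big|\le\sqrt n\log n\qquad\text{for all }x\in\mathcal X,\ t\le n,\ \omega\in\mathbb R .$$

**Theorem 2.** *We have $\mathbb E\Delta_n\le C\,2^Nn^{-\varepsilon/100}$ in each of the following cases:*

*(i) $k\le n^{3/4-\varepsilon}$ and $x^n$ is arbitrary;*

*(ii) $k\le n^{1-\varepsilon}$ and $x^n$ is flat.*

*Remark.* A stationary, irreducible, aperiodic finite Markov chain is flat with probability tending to one. This follows from the bounded-differences inequality of Paulin (2015) and a grid in $\omega$. For such sources, almost linear contexts are safe.

Depth changes the answer.

**Theorem 3.** *There is a constant $C_\varepsilon$ such that the conclusion of Theorem 1(b) holds for all $k\ge n^{1/2+\varepsilon}$ when the network has width $C_\varepsilon$ and depth $\lceil C_\varepsilon\log n\rceil$.*

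*Remark.* Moon (2017) suggested that the exponential dependence on depth in his bound is an artifact. By Theorem 3, at sufficiently large constant width, any bound $\mathbb E\Delta_n\le F(L)(k/n)^c$ needs $F$ exponential in $L$. In supervised learning the dependence is polynomial.

For comparison, the standard interleaving argument of Weissman et al. (2005) gives the following bound. It shows that the exponent $1/2$ in Theorem 3 is optimal.

**Proposition 4.** *For a network with $W$ parameters and every $x^n$,*

$$\mathbb E\Delta_n\le C\sqrt{kW(L+1)\log W\,\log n/n}.$$

*Remark.* This recovers the range of Moon (2017) up to logarithms. We do not use Theorem 2 of that paper, which cannot hold as stated: scaling down all weights preserves the decisions, yet makes its complexity term vanish.

Finally, the failure in Theorem 1(b) can be avoided by bounding the weights and drawing the rule at site $i$ from the softmax output $\mathbf p_i[\mathbf w]$. The next quantity is the gap between the two losses, averaged over that draw.

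**Proposition 5.** *Fix an architecture and a bound on $\|\mathbf w\|_2$. With $C$ depending also on these, for all $k$ and $x^n$,*

$$\mathbb E\sup_{\mathbf w}\Big|\frac1n\sum_i\langle r_i,\mathbf p_i[\mathbf w]\rangle\Big|\le C\sqrt{k\log^3n/n}.$$

## 4 Proof of the Main Results

The decisions of a network are determined by the signs of boundedly many affine filters. We show that no such filter is often near zero, at a scale defined from its taps and its spectrum. Hiding a sparse random set of symbols then changes few signs, once a low-dimensional correction is made. On the hidden set, the labels are independent of the features.

### 4.1 Additional notations and definitions

We may assume that $n$ is large. Put $e(t)=e^{2\pi\mathrm it/n}$. For $v,y\in\mathbb C^{\mathbb Z_n}$, let

$$(v\star y)_i=\sum_jv_jy_{i+j},\qquad\hat v(\nu)=\sum_jv_je(\nu j),\qquad\operatorname{rms}(y)=\|y\|_2/\sqrt n .$$

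For families indexed by $z\in\mathcal Z$, write $v\star y=\sum_zv^z\star y^z$, $\|v\|=\max_z\|v^z\|_2$ and $|v_j|=\max_z|v_j^z|$.

Let $Y_j^z=\mathbb 1\{Z_j=z\}$, $\mu=\mathbb EY$ and $\xi=Y-\mu$. By Hoeffding's inequality, $\max_{z,\nu}|\hat\xi^z(\nu)|\le\sqrt n\log n$ outside an event of probability $n^{-\omega(1)}$. Parseval's identity then gives

$$\operatorname{rms}(v\star\xi)\le C\|v\|\log n\qquad\text{simultaneously for all }v.\tag{1}$$

For a set $S$ of sites, let $Y^S=Y-\xi\mathbb 1_S$. This does not depend on $Z_S$. If $S$ contains each site independently with probability $\tau$, computing the mean and variance gives, for fixed $\xi$,

$$\mathbb E_S\big[\,|(v\star\xi\mathbb 1_S)_i|^2\mid i\in S\,\big]\le C\big(|v_0|^2+\tau\|v\|^2+\tau^2|(v\star\xi)_i|^2\big).\tag{2}$$

**Parameters for Theorem 2.** Increasing $k$ enlarges the class, so take $k$ as large as allowed and put $\kappa=2k+1$. Discarding fewer than $\kappa$ sites costs $O(k/n)$, so assume that $\rho=n/\kappa$ is an integer. Set

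$$\theta=1/\lfloor n^{\varepsilon/100}\rfloor,\qquad K=\theta^{-18},\qquad\tau=\theta^{20},\qquad\gamma=\theta^{40}.$$

Then

$$\gamma\kappa\ge1,\qquad\rho\ge\theta^{-90},\qquad\text{and in case (i)}\quad\rho^3/\kappa\ge\theta^{-90}.\tag{3}$$

**Scores.** A *score* is $h=b+v\star Y$, where $b\in\mathbb R$ and $v$ is real and supported on $0<|j|\le k$. By changing $b$, we arrange that $v^{z_0}=0$ for a fixed letter $z_0$.

Let $H$ consist of the $K$ taps $0<|j|\le k$ with the largest $|v_j|$. Define the *tail* $u=v\mathbb 1_{H^c}$ and put $a=\max_j|u_j|$. Then

$$h_i=g(Z_{i+H})+(u\star Y)_i,$$

where the *head* $g$ collects the bias and the taps in $H$.

Rank the Fourier coefficients of each $u^z$ by modulus. Let $u_{\le p}$ keep the largest $\lfloor pn\rfloor$ in each component, and let $u_{>p}=u-u_{\le p}$. These filters may be complex. Define

$$\sigma(p)=\|u_{>p}\|,\qquad\lambda=\max_z\frac1n\big\|\widehat{u^z_{\le\gamma}}\big\|_1,\qquad m=\max\{\sigma(\gamma),\,K\lambda,\,\theta^{-6}a\}.$$

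For $p\le\gamma$, every tap of $u_{\le p}$ has modulus at most $\lambda$.

**Counting.** Let $\mathcal V$ be the family of subspaces of $\mathbb R^n$ spanned by the sines and cosines of at most $|\mathcal Z|\gamma n$ frequencies in $\mathbb Z_n$. It has at most $e^{C\gamma n\log n}$ members, each of dimension at most $C\gamma n$. Every vector $\operatorname{Re}(u_{\le\gamma}\star y)$ lies in one of them.

We set $\operatorname{sgn}0=1$. By Sauer's lemma, $T$ affine functions of $D$ real variables have at most $(T+1)^D$ sign patterns.

### 4.2 Three lemmas

The lemmas assume the hypotheses of Theorem 2. Their full proofs are in the Appendix.

**Lemma 1.** *Fix a score with $u\ne0$, and $p\in[1/(8\kappa),\gamma]$ with $\sigma(p)\ge m$. Then*

$$\mathbb P\big(\#\{i:|h_i|\le\theta^5\sigma(p)\}\ge\theta n\big)\le2\exp(-\lfloor\theta pn/160\rfloor).$$

*Proof sketch.* About $\theta pn$ random sites from any dense set give many independent directions of noise, each spread over many symbols. The Brascamp–Lieb inequality bounds the chance that all of them are small.

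**Lemma 2.** *With probability at least $1-1/n$, (1) holds and every score with $u\neq0$ satisfies*

$$\#\{i:|h_i|\le\theta^6m\}\le2\theta n .$$

*Proof sketch.* We find a scale $p$ at which Lemma 1 beats the cost of describing the filter. Condition (3) ensures that the search for this scale succeeds.

Now let $S$ contain each site independently with probability $\tau$, independently of $Z^n$. Define

$$\tilde h=b+v\star Y^S+\operatorname{Re}(u_{\le\gamma}\star\xi\mathbb 1_S).$$

**Lemma 3.** *On the event of Lemma 2, every score satisfies*

$$\frac1n\sum_i\mathbb P_S\big(\operatorname{sgn}h_i\ne\operatorname{sgn}\tilde h_i\mid i\in S\big)\le3\theta .$$

*Proof sketch.* By (2), the difference $h_i-\tilde h_i$ is usually below the scale in Lemma 2.

### 4.3 Proof of the theorems

**Proof of Theorem 2.** Query the signs of the hidden pre-activations, layer by layer. Given the earlier answers, each query is the sign of a score. So is each comparison between two outputs. Hence

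$$s_i[\mathbf w]=\Phi(\operatorname{sgn}h_i^1,\dots,\operatorname{sgn}h_i^R),\qquad R\le2^N(1+|\mathcal S|^2),$$

where the map $\Phi:\{\pm1\}^R\to\mathcal S$ depends only on the architecture.

Choose $\mathbf w$, as a function of $Z^n$, to attain $\Delta_n$. Define $\tilde s_i$ by applying $\Phi$ to the signs of $\tilde h_i^1,\dots,\tilde h_i^R$. On the event of Lemma 2, Lemma 3 gives

$$n\Delta_n=\frac1\tau\Big|\mathbb E_S\sum_{i\in S}r_i(s_i[\mathbf w])\Big|\le\frac1\tau\,\mathbb E_S\Big|\sum_{i\in S}r_i(\tilde s_i)\Big|+CR\theta n .$$

Now condition only on $S$ and $Z_{S^c}$. The vectors $b+v\star Y^S$ lie in a fixed space of dimension at most $C\kappa\le C\gamma n$. The last term of $\tilde h$ lies in a member of $\mathcal V$. Thus $(\tilde s_i)$ belongs to a set of size at most $e^{CR\gamma n\log n}$ that does not depend on $Z_S$.

The vectors $r_i$, $i\in S$, are still independent and centered. Hoeffding's maximal inequality therefore bounds the conditional mean of $|\sum_{i\in S}r_i(\tilde s_i)|$ by $C\sqrt{|S|R\gamma n\log n}$. Altogether,

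$$\mathbb E\Delta_n\le C\sqrt{R\gamma\log n/\tau}+CR\theta+C/n\le C2^N\theta.\qquad\square$$

**Proof of Theorem 1(a).** The excess loss of a minimizer of $\bar{\mathbf L}_n$ is at most $2\Delta_n$. $\square$

**A reduction for both lower bounds.** Letters introduced in the rest of this section are local to it.

For the binary symmetric channel, $\mathbf L(z,\cdot)$ is uniquely minimized by the constant rule "output $z$". Its value is $-\delta/(1-2\delta)$, and the other three rules have value at least $\delta$. Suppose some network predicts $Z_i$ from its context at all but $o(n)$ sites. Then every minimizer of $\bar{\mathbf L}_n$ outputs $Z_i$ at all but $o(n)$ sites, so its loss is $\delta+o(1)$ with probability tending to one. If $x^n$ has $o(n)$ ones, the network that always outputs $0$ has loss $o(1)$.

We will choose a real sequence $\psi$ with $\|\psi\|_\infty=o(1/\log n)$, and draw independent clean bits with

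$$\mathbb P(x_i=1)=\frac1{\log n}+\frac{\psi_i}{1-2\delta}.$$

Then $Z=\mu+\psi+\xi$, where $\mu$ is a constant and the $\xi_i$ are independent, centered and bounded. So (1) holds for this $\xi$. It suffices to construct the predicting network with probability tending to one. Averaging then gives a deterministic $x^n$, with $o(n)$ ones, for which such a network exists with probability tending to one.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Call a quantity *negligible* if it is $n^{-\omega(1)}$.

**Proof of Theorem 1(b).** Every architecture can implement a perceptron, so we construct one. Put

$$M=\lfloor n^{1/4-\varepsilon/2}\rfloor,\qquad M_t=4^tM,\qquad D=\lceil n^{\varepsilon/10}\rceil .$$

*Step 1: two kernels.* Let $V_b(y)=\sum_{\nu\in\mathbb Z}\chi(\nu/b)e(\nu y)$. Poisson summation gives, for every $A$,

$$|V_b(y)|\le C_A\,b\,(1+b|y|/n)^{-A}\qquad(|y|\le n/2).\tag{4}$$

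For $t\in\{0,1\}$ and $1\le a\le8M_t$, put

$$y_{t,a}=\frac{an}{8M_t},\qquad\varphi_{t,a}(y)=\frac{V_{2M_t}(y-y_{t,a})}{8M_t}.$$

Every trigonometric polynomial $F$ of degree at most $2M_t$ satisfies

$$F=\sum_aF(y_{t,a})\varphi_{t,a},\qquad\sum_a|F(y_{t,a})|^2=8M_t\operatorname{rms}(F)^2.\tag{5}$$

Both identities follow from orthogonality of characters on the $8M_t$ nodes.

The second kernel is

$$G(y)=4^D\binom{2D}{D}^{-1}\cos^{2D}(\pi y/n)=\sum_{|l|\le D}g_l\,e(ly),$$

where $g_0=1$ and $0<g_l\le1$. It is negligible unless $y/n$ is within $D^{-1/4}$ of an integer.

*Step 2: the tones.* Let $\Omega_0=\{0\}$, and define

$$\omega_{t,a}=P_t(1+3Da),\qquad\Omega_{t+1}=\{\omega+l\omega_{t,a}:\ \omega\in\Omega_t,\ 1\le a\le8M_t,\ 0<|l|\le D\},$$

with $P_0=100M$ and $P_1=3\max\Omega_1$.

The number $l(1+3Da)$ determines $l$ by reduction modulo $3D$, and then determines $a$. Hence all the frequencies listed in $\Omega_0,\Omega_1,\Omega_2$ are distinct multiples of $100M$. Their moduli are at most $CD^4M^3=o(n)$, and $|\Omega_t|\le C(DM)^t$.

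Put $A_t=(D|\Omega_t|)^{-1/2}\log^{-2}n$ and

$$\psi_i=\sum_{t=0}^1A_t\sum_{\omega\in\Omega_t}\sum_{a}\sum_{0<|l|\le D}\epsilon_{\omega+l\omega_{t,a}}\,\varphi_{t,a}(i)\,e\big((\omega+l\omega_{t,a})i\big).$$

The signs satisfy $\epsilon_{-\nu}=\epsilon_\nu$, so $\psi$ is real. By (4), $\sum_a\varphi_{t,a}(i)^2\le C$. Hoeffding's inequality for random signs shows that some choice has $\|\psi\|_\infty\le C\log^{-3/2}n$. Fix that choice.

*Step 3: three filters.* Given $\xi$ satisfying (1), we define $v^0,v^1,v^2$ of the form

$$\widehat{v^t}(\nu)=\sum_{\omega\in\Omega_t}\alpha_\omega\,\chi\big((\nu-\omega)/M_t\big),\qquad|\nu|\le n/2 .$$

Take $\alpha_0=n/V_M(0)$. Then $v^0_0=1$ and $\|v^0\|_2^2\le Cn/M$.

Given $v^t$, write $(v^t\star\xi)_i=\sum_{\omega\in\Omega_t}e(\omega i)F_\omega(i)$, where each $F_\omega$ has degree at most $2M_t$. The summands have disjoint spectra. Define $v^{t+1}$ by

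$$\alpha_{\omega+l\omega_{t,a}}=\epsilon_{\omega+l\omega_{t,a}}\,g_l\,F_\omega(y_{t,a})/A_t .$$

By (5) and (1),

$$\|v^{t+1}\|_2^2\le\frac{CM^2D}{nA_t^2}\operatorname{rms}(v^t\star\xi)^2\le\frac{CM^2D^2|\Omega_t|\log^6n}{n}\,\|v^t\|_2^2 .$$

Therefore

$$\|v^1\|_2^2\le CD^2M\log^6n,\qquad\|v^2\|_2^2\le CD^5\frac{M^4}{n}\log^{12}n\le n^{-\varepsilon}.\tag{6}$$

*Step 4: cancellation.* Each bump of $\widehat{v^{t+1}}$ is constant on the spectrum of its own term of $\psi$, and vanishes on the spectra of all other terms. Also $v^0\star\psi=0$. By (5),

$$(v^{t+1}\star\psi)_i=-(v^t\star\xi)_i+\sum_{\omega,a}F_\omega(y_{t,a})\,e(\omega i)\,\varphi_{t,a}(i)\,G(\omega_{t,a}i).$$

The coefficients are polynomially bounded. So the last sum is negligible unless, for some $a$, both of the following hold:

- $i$ is within $D^{1/8}n/M$ of $y_{t,a}$;
- $\omega_{t,a}i/n$ is within $D^{-1/4}$ of an integer.

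The period $n/\omega_{t,a}$ lies between $D$ and $n/M$. Each $a$ therefore excludes at most $CD^{-1/8}n/M$ sites, which is $o(n)$ in total.

Let $v=v^0+v^1+v^2$. At the remaining sites, $v\star(Z-\mu)$ equals $v^2\star\xi$ up to a negligible error. By (1) and (6), it is $o(1)$ at all but $o(n)$ sites.

The support of $\widehat{v^1}$ has size at most $CDM^2$, so $|v^1_0|^2\le CDM^2\|v^1\|_2^2/n=o(1)$. Also $|v^2_0|\le\|v^2\|_2=o(1)$. Hence $v_0=1+o(1)$. The taps with $|j|>k$ are negligible by (4), because $kM/n\ge cn^{\varepsilon/2}$. Thus

$$Z_i=\mu-\sum_{0<|j|\le k}\operatorname{Re}(v_j)(Z_{i+j}-\mu)+o(1)$$

at all but $o(n)$ sites. Thresholding at $1/2$ gives the perceptron. $\square$

**Proof of Theorem 3.** The network will store one checksum per block, and recover $Z_i$ from a parity. This adapts the parity obstruction of Ordentlich (2013) to a small sliding-window network.

We may take $k=\lfloor n^{1/2+\varepsilon}\rfloor$. Cut $\{1,\dots,n\}$ into $M=\lceil n/B\rceil$ blocks of length $B=\lfloor n^{1/2+\varepsilon/4}\rfloor$, the last possibly shorter. Write $j=c_b+t_j$ when $j$ lies in block $b$, whose first site is $c_b$. Put

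$$J=4\lfloor\sqrt n\rfloor,\qquad\omega_b=\frac\pi2+\frac{2\pi b}{J},\qquad A=\log^{-2}n,$$

$$\psi_j=A\big[(-1)^jt_j/B+\cos(\omega_bj)\big]\qquad\text{on block }b .$$

Let $y=Z-\mu$. Ignore the $o(n)$ sites within $2k$ of either end of the sequence, or within $J$ of the end of a block. Let $i$ be a remaining site, in block $b$. The estimates below hold with probability tending to one.

*Position.* The tone is orthogonal to $(-1)^j$ over $J$ consecutive sites. By Hoeffding's inequality,

$$\hat t_i=\frac B{AJ}\Big|\sum_{j=1}^J(-1)^jy_{i+j}\Big|-\frac{J+1}2$$

satisfies $|\hat t_i-t_i|\le BJ^{-1/2}\log^3n$ for all remaining $i$.

*Checksum.* Let $F(t)=\sum_j\chi(2(j-t)/k)y_j$. Since $\chi=1$ near zero, $F(i)-y_i$ and the derivatives $F^{(r)}(i)$, $r\ge1$, are affine functions of the context.

Choose a constant $R$ with $k(B/k)^R\to0$. We always have $|F^{(R)}|\le Ck^{1-R}$. We also have $|F^{(r)}(i)|\le k^{1/2-r}\log n$ for all $i$ and $r<R$. For the noise, this follows from Hoeffding's inequality. For $\psi$, it follows by summation by parts, because the partial sums of $\psi$ within a window are $O(k/B)=O(\sqrt k)$.

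Define

$$T_i=F(i)-y_i+\sum_{r=1}^{R-1}F^{(r)}(i)\frac{(-\hat t_i)^r}{r!}.$$

Using $\hat t_i$ in place of $t_i$ costs $O(B(kJ)^{-1/2}\log^4n)=o(1)$. Taylor's theorem gives $T_i=F(c_b)+\mu-Z_i+o(1)$.

*Table.* Choose $\phi_b\in[0,2)$ with $F(c_b)+\mu-\phi_b\in2\mathbb Z$. Set

$$v_j=\frac2{AJ}\sum_{b'}\sqrt{\phi_{b'}}\,e^{\mathrm i\omega_{b'}j}\qquad(1\le j\le J),$$

and $v_j=0$ otherwise. Orthogonality of the tones, and summation by parts for the ramp, give

$$(v\star\psi)_i=\sqrt{\phi_b}\,e^{-\mathrm i\omega_bi}+O(M/J).$$

By (1), $\operatorname{rms}(v\star\xi)\le C\sqrt{M/J}\log^3n=o(1)$. So at all but $o(n)$ sites, $T_i-|(v\star y)_i|^2$ is within $o(1)$ of an integer with the parity of $Z_i$.

*Implementation.* This quantity is a fixed polynomial in $\hat t_i$ and boundedly many affine functions of the context, all polynomially bounded. Products on a polynomial range can be computed to inverse-polynomial accuracy with constant width and depth $O(\log n)$ (Yarotsky, 2017).

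Finally, the distance to $2\mathbb Z$ on $[-2^d,2^d]$ is computed by folding, as in Telgarsky (2016). Apply $t\mapsto|t|$, then $t\mapsto|t-2^s|$ for $s=d-1,\dots,1$, and then $t\mapsto1-|t-1|$. Here $d=O(\log n)$ suffices. Thresholding at $1/2$ recovers $Z_i$. $\square$

## 5 Concluding Remarks and Future Work

The number of parameters does not determine when a blind-spot network overfits. With $O(k)$ parameters, the critical context can be $n^{1/2}$, $n^{3/4}$ or $n$, according to the depth, the decision rule and the spectrum of the clean data.

Several questions remain. We have not optimized the rate $n^{-\varepsilon/100}$ or the factor $2^N$, and the behavior at $k=n^{3/4+o(1)}$ is open. Theorem 2 uses the positivity of $\Pi$. The lower bounds concern exact minimizers of the estimated loss, and do not say whether gradient training finds them.

## References

- K. Ball (1989). Volumes of sections of cubes and related problems. *Lecture Notes in Math.* 1376.
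- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- J. Batson, L. Royer (2019). Noise2Self: Blind denoising by self-supervision. *ICML*.
- O. Bousquet, Y. Klochkov, N. Zhivotovskiy (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
- T. Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14.
- G. Halász (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8.
- A. Krull, T.-O. Buchholz, F. Jug (2019). Noise2Void: Learning denoising from single noisy images. *CVPR*.
- T. Moon (2017). A denoising loss bound for neural network based universal discrete denoisers. arXiv:1709.03657.
- T. Moon, S. Min, B. Lee, S. Yoon (2016). Neural universal discrete denoiser. *NIPS*.
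- E. Ordentlich (2013). Denoising as well as the best of any two denoisers. *ISIT*; full version arXiv:2007.05905.
- D. Paulin (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20.
- B. Rogozin (1961). An estimate for concentration functions. *Theory Probab. Appl.* 6.
- M. Rudelson, R. Vershynin (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218.
- M. Rudelson, R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. *IMRN*.
- M. Schröder, W. Kinzel, I. Kanter (1996). Training a perceptron by a bit sequence: Storage capacity. arXiv:cond-mat/9607040.
- R. Servedio (2007). Every linear threshold function has a low-weight approximator. *Comput. Complexity* 16.
- M. Telgarsky (2016). Benefits of depth in neural networks. *COLT*.
- T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, M. Weinberger (2005). Universal discrete denoising: Known channel. *IEEE Trans. Inf. Theory* 51.
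- D. Yarotsky (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

## Appendix: Detailed Proofs

We use two classical inequalities.

**Brascamp–Lieb, Gaussian form** (Ball, 1989). Let unit vectors $e_j$ and numbers $c_j>0$ satisfy $\sum_jc_je_je_j^\top=\mathrm{Id}$. For a standard Gaussian vector $\zeta$ and measurable $f_j\ge0$,

$$\mathbb E\prod_jf_j(\langle\zeta,e_j\rangle)^{c_j}\le\prod_j\big(\mathbb Ef_j(\zeta_1)\big)^{c_j}.$$

**Kolmogorov–Rogozin** (Rogozin, 1961). Suppose each of $K$ independent variables lies in any interval of length $1/2$ with probability at most $1-c$. Then their sum lies in any interval of length $\ell\ge1$ with probability at most $C\ell/\sqrt K$, where $C$ depends only on $c$.

### A.1 Proof of Lemma 1

Normalize $\sigma(p)=1$. Then $a\le\theta^6$, $\lambda\le\theta^{18}$ and $\sigma(\gamma)\le1$. Let $f=u^z$ be a component attaining $\sigma(p)$, and put $d=\lfloor\theta pn/160\rfloor$.

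For $I=(i_1,\dots,i_d)$, let $M$ be the $d\times n$ matrix $M_{tj}=f_{j-i_t}$. Call $I$ *good* if there is a real matrix $G$ with $\|G\|_{\rm op}\le2$ such that $Q=GM$ has orthonormal rows, and the squared column norms $c_j=\|Q_j\|_2^2$ satisfy

$$\max_jc_j\le\theta^{10},\qquad\sum_{j\notin I+H}c_j\ge d/4 .$$

*Step 1: if $|A|\ge\theta n$, at least half of the tuples in $A^d$ are good.*

Draw $I$ uniformly from $A^d$. Let $\alpha$ be the $(\lfloor pn\rfloor+1)$-th largest value of $|\hat f|$. Let $f^\circ$ be the real filter with transform $\min(|\hat f|,\alpha)$. Then

$$\|f^\circ\|_2^2\ge\max(1,p\alpha^2).$$

The matrix $M^\circ$ built from $f^\circ$ satisfies $M^\circ M^{\circ\top}\preceq MM^\top$, by Parseval's identity.

The matrix $M^\circ M^{\circ\top}/\|f^\circ\|_2^2$ has unit diagonal. Each off-diagonal entry is a normalized autocorrelation at a random lag, so its mean square is at most

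$$\frac1{\theta n}\cdot\frac{n^{-1}\sum_\nu|\widehat{f^\circ}(\nu)|^4}{\|f^\circ\|_2^4}\le\frac1{\theta pn}.$$

With probability at least $0.9$, its squared Frobenius distance from the identity is at most $10d^2/(\theta pn)\le d/16$. It then has at most $d/4$ eigenvalues below $1/4$. Hence $MM^\top\succeq\frac14\mathrm{Id}$ on a subspace $U\subset\mathbb R^d$ of dimension at least $3d/4$.

Put $q=d/(8n)$, and split $M=M'+M''$ according to $f=f_{\le q}+f_{>q}$. The complex rank of $M'$ is at most $d/8$. So

$$U_0=\{y\in U:y^\top M'=0\}$$

has real dimension at least $d/2$. Take the rows of $G$ to be a basis of $U_0$ that is orthonormal for the form $MM^\top$. Then $\|G\|_{\rm op}\le2$, and $Q=GM=GM''$ has orthonormal rows. Thus

$$\sum_jc_j\ge d/2,\qquad c_j\le4\|M''_j\|_2^2 .$$

The Fourier coefficients of $f_{>q}$ have modulus at most $\lambda/q$. Therefore $\|f_{>q}\|_2^2\le\sigma(\gamma)^2+\lambda^2/q$. For each fixed $j$,

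$$\mathbb E\|M''_j\|_2^2\le\frac d{\theta n}\|f_{>q}\|_2^2\le\gamma+8\theta^{35}\le9\theta^{35}.$$

The variable $\|M''_j\|_2^2$ is a sum of independent nonnegative terms, each at most $(a+\lambda)^2\le4\theta^{12}$. By Chernoff's bound, it exceeds $\theta^{10}/4$ with probability at most $2e^{-\theta^{-2}/16}$. So $\max_jc_j\le\theta^{10}$ with probability $1-o(1)$.

Now take $l\in H$. Since $f_l=0$, entry $t$ of the column $M''_{i_t+l}$ has modulus at most $\lambda$. Given $i_t$, the other entries have total mean square at most $9\theta^{35}$. Hence

$$\mathbb E\sum_{j\in I+H}\|M''_j\|_2^2\le dK(\lambda^2+9\theta^{35})\le10\theta^{17}d .$$

By Markov's inequality, this sum is at most $d/16$ with probability $1-o(1)$. In that case $\sum_{j\in I+H}c_j\le d/4$. This completes Step 1.

*Step 2: a good tuple is rarely small.*

Fix a good $I$, and put $\eta=\theta^5$ and $h_I=(h_{i_t})_t$. If every coordinate of $h_I$ has modulus at most $\eta$, then $\|Gh_I\|_2\le2\eta\sqrt d$.

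Condition on $Z_{I+H}$. Then $Gh_I$ is a constant plus independent vectors indexed by $j\notin I+H$. The values of the $j$-th vector at $Z_j=z$ and $Z_j=z_0$ differ by $Q_j$. Both letters have probability at least $\min\Pi>0$. So its characteristic function at $y$ has modulus at most $\exp(-c\sin^2(\langle y,Q_j\rangle/2))$.

Using $e^{-\|y\|^2/2}=\mathbb E_\zeta e^{\mathrm i\langle\zeta,y\rangle}$, we obtain

$$\mathbb P(\|h_I\|_\infty\le\eta)\le e^{2d}\,\mathbb Ee^{-\|Gh_I\|_2^2/2\eta^2}\le e^{2d}\,\mathbb E_\zeta\prod_{j\notin I+H}\exp\Big(-c\sin^2\frac{\langle\zeta,Q_j\rangle}{2\eta}\Big).$$

Apply Brascamp–Lieb to the nonzero columns of $Q$, which satisfy $\sum_jQ_jQ_j^\top=\mathrm{Id}$. Take $f_j=1$ for $j\in I+H$, and otherwise

$$f_j(t)=\exp\Big(-\frac c{c_j}\sin^2\frac{\sqrt{c_j}\,t}{2\eta}\Big).$$

This function has period $2\pi\eta/\sqrt{c_j}$, and its integral over a period is at most $C\eta$. Summing over periods gives $\mathbb Ef_j(\zeta_1)\le C(\eta+\sqrt{c_j})\le C\theta^5$. Therefore

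$$\mathbb P(\|h_I\|_\infty\le\eta)\le e^{2d}(C\theta^5)^{d/4}\le(\theta/e)^d .$$

*Step 3: counting.* If $\theta n$ sites have $|h_i|\le\eta$, then Step 1 gives at least $(\theta n)^d/2$ good tuples with $\|h_I\|_\infty\le\eta$. By Step 2, the expected number of such tuples is at most $(\theta n/e)^d$. Markov's inequality gives the bound $2e^{-d}$. $\square$

### A.2 Proof of Lemma 2

The claim is invariant under positive scaling of a score. Each normalization below has $a\le1$, so $|h_i|\le1$ implies $|g(Z_{i+H})|\le n$.

Call two heads *alike* if they have the same $H$, and agree after clipping to $[-2n,2n]$ and rounding down to multiples of $1/n$. Alike heads differ by at most $1/n$ wherever one of them has modulus at most $n$. For a given $H$, the class of a head is determined by the signs of $O(|\mathcal Z|^Kn^2)$ affine functions of $O(K)$ parameters. So there are at most $e^{CK^2\log n}$ classes.

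Put $p^+=\min(1,\theta^2\rho p)$. Let $\beta(p)=\sqrt p$ in case (i), and $\beta(p)=1$ in case (ii). Let $\mathcal P$ consist of the numbers $\gamma2^{-s}\ge1/(8\kappa)$, for $s\ge0$, together with those of their iterates under $p\mapsto p^+$ that are at most $\gamma$. It has $O(\log^2n)$ elements.

Call $p\in\mathcal P$ *admissible* for a score if

$$\sigma(p)\ge m\qquad\text{and}\qquad\sigma(p^+)\le\theta^7\beta(p^+)\sigma(p).$$

The second condition is automatic if $p^+=1$.

*Step 1: scores with an admissible scale.*

Fix $p\in\mathcal P$. Consider the scores for which $p$ is admissible, normalized by $\sigma(p)=1$. Note that $p^+\kappa\ge1$. We divide these scores into cells.

Split the $n$ frequencies into $\rho$ residue classes modulo $\rho$. Each class gives an orthonormal basis of the filters supported on $[-k,k]$, in which $u^z$ has coefficients $\hat u^z(\nu)/\sqrt\kappa$. On average over the classes, at most $p^+\kappa$ of these frequencies are retained in $u^z_{\le p^+}$, and the others carry energy at most $\sigma(p^+)^2$. Some class meets both bounds within a factor $3$.

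Keep the retained coefficients of that class, and round them. This gives a filter $\tilde u$, from a fixed family of size at most $e^{Cp^+\kappa\log n}$, with

$$\|u-\tilde u\|\le2\sigma(p^+)+n^{-2}\le C\theta^7\beta(p^+).$$

Next, let $X^z$ be the $n\times\kappa$ matrix of the map $f\mapsto f\star\mu^z$. It splits as $X^z=X_1^z+X_2^z$, with

$$\operatorname{rank}X_1^z\le p^+\kappa,\qquad\|X_2^z\|_{\rm op}\le C\sqrt n\log n/\beta(p^+).$$

In case (i), truncate the singular value decomposition and use $\|X^z\|_F^2\le n\kappa$. In case (ii), subtract the constant $\sum_xq_x\Pi(x,z)$ from $\mu^z$ and use flatness.

Put two scores in the same cell if their heads are alike, they have the same $\tilde u$, and their vectors $X_1^zu^z$ lie in the same cell of a grid of diameter $1$ in the range of $X_1^z$, for each $z$. These vectors have polynomially bounded norms. The cells do not depend on the noise. Since $pn\ge\rho/8$, (3) shows that the logarithm of their number is at most

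$$C(p^+\kappa+K^2)\log n\le C\theta^2pn\log n .$$

Under (1), two tails in the same cell satisfy

$$\operatorname{rms}\big((u-u')\star Y\big)\le C\theta^7\log n.\tag{7}$$

Choose one representative $h'$ in each cell. By Lemma 1 and a union bound, with probability at least $1-e^{-c\theta\rho}$, each representative has $|h'_i|\le\theta^5$ at fewer than $\theta n$ sites.

By (7), $|((u-u')\star Y)_i|>\theta^6$ at no more than $\theta n$ sites. At any other site, $|h_i|\le\theta^6m\le\theta^6$ implies $|h_i'|\le2\theta^6+1/n\le\theta^5$. This proves the claim for these scores.

*Step 2: an admissible scale exists unless $m=\theta^{-6}a$.*

If $m=\sigma(\gamma)$, then $\gamma$ is admissible, since $\gamma^+=1$ by (3).

So suppose $m=K\lambda>\sigma(\gamma)$. Then $\sigma(p)\ge m$ forces $p<\gamma$.

Let $p_*=\gamma2^{-s}$ lie in $[1/(8\kappa),1/(4\kappa))$. Since $|\hat u^z|^2\le\kappa\|u^z\|_2^2$, the largest $\lfloor p_*n\rfloor$ coefficients carry at most a quarter of the energy. By Cauchy–Schwarz, they contribute at most $2\sqrt{p_*}\,\sigma(p_*)$ to $\lambda$. Likewise, the coefficients ranked between $pn$ and $2pn$ contribute at most $\sqrt{2p}\,\sigma(p)$.

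There are $O(\log n)$ dyadic ranges. Hence some $p_0=\gamma2^{-s}\in\mathcal P$ satisfies

$$\sqrt{p_0}\,\sigma(p_0)\ge\theta\lambda,\qquad\text{and so}\qquad\sigma(p_0)\ge\theta^{-19}\lambda\ge m.\tag{8}$$

Put $p_{t+1}=p_t^+$.

In case (i), suppose $p_0$ is not admissible. Then $p_1=\theta^2\rho p_0<1$, and

$$\sigma(p_1)>\theta^7\sqrt{p_1}\,\sigma(p_0)\ge\theta^9\sqrt\rho\,\lambda\ge m .$$

So $p_1\in\mathcal P$. If $p_1$ is not admissible either, then $p_2=\theta^4\rho^2p_0<1$, and

$$\sigma(p_2)>\theta^7\sqrt{p_2}\,\sigma(p_1)\ge\theta^{18}\sqrt{\rho^3/(8\kappa)}\,\lambda\ge m .$$

So $p_2\in\mathcal P$. Finally, $p_2^+=\min(1,\theta^6\rho^3p_0)=1$, so $p_2$ is admissible. These last two estimates are the only uses of the exponent $3/4$.

In case (ii), suppose $p_t\in\mathcal P$ satisfies (8) and is not admissible. Then $p_{t+1}=\theta^2\rho p_t<1$, and

$$\sqrt{p_{t+1}}\,\sigma(p_{t+1})>\theta^8\sqrt\rho\,\sqrt{p_t}\,\sigma(p_t)\ge\theta^9\sqrt\rho\,\lambda\ge m .$$

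So $p_{t+1}$ also lies in $\mathcal P$ and satisfies (8). The scales grow geometrically, so one of them must be admissible.

*Step 3: scores with $m=\theta^{-6}a$.*

Normalize $a=1$, so that $\theta^6m=1$. Every head tap now has size at least $1$. Write

$$u\star Y=y+y^*,\qquad y=u\star\mu+\operatorname{Re}(u_{\le\gamma}\star\xi),\qquad y^*=\operatorname{Re}(u_{>\gamma}\star\xi).$$

Under (1), $\operatorname{rms}(y^*)\le C\theta^{-6}\log n$. So $|y_i^*|\le\theta^{-7}$ outside at most $\theta n$ sites.

The vector $y$ has polynomially bounded norm. It lies in the sum of a fixed space of dimension at most $C\kappa$ and a member of $\mathcal V$. So it is within sup-distance $1$ of some $y'$ in a fixed set of size at most $e^{C\gamma n\log n}$.

From each class of alike heads that occurs in this step, choose one occurring head $g'$. If $|h_i|\le1$ and $|y_i^*|\le\theta^{-7}$, then

$$|g'(Z_{i+H})+y_i'|\le2\theta^{-7}.\tag{9}$$

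Fix $g'$ and $y'$. Each of the $K$ random terms of $g'$ takes the value $0$, and a value of modulus at least $1$, each with probability at least $\min\Pi$. By Kolmogorov–Rogozin, (9) has probability at most $C\theta^{-7}/\sqrt K=C\theta^2$.

Changing one symbol changes the number of sites satisfying (9) by at most $K$. By McDiarmid's inequality, that number exceeds $\theta n$ with probability at most $e^{-c\theta^{38}n}$. There are at most $e^{C\theta^{40}n\log n}$ pairs $(g',y')$, so a union bound proves the claim for these scores.

The failure probabilities of (1), Step 1 and Step 3 sum to less than $1/n$. $\square$

### A.3 Proof of Lemma 3

Since $0\notin H$, the conditional probability that $i+H$ meets $S$ is at most $K\tau=\theta^2$. When it does not,

$$h_i-\tilde h_i=\operatorname{Re}(u_{>\gamma}\star\xi\mathbb 1_S)_i .$$

This vanishes if $u=0$. Otherwise, $u_0=0$ gives $|(u_{>\gamma})_0|\le\lambda\le\theta^{18}m$, and we also have $\|u_{>\gamma}\|\le m$. By (2) and (1), the conditional mean square of the right side, averaged over $i$, is at most $C\theta^{20}m^2$.

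A sign change requires $|h_i|\le\theta^6m$ or $|h_i-\tilde h_i|>\theta^6m$. Lemma 2 and Markov's inequality bound the average probability by $\theta^2+2\theta+C\theta^8\le3\theta$. $\square$

### A.4 Proof of Proposition 4

Partition the sites into at most $2k+1$ classes, each with pairwise distances greater than $k$. Given the symbols outside a class $T$, the contexts of the sites in $T$ are fixed.

Each comparison of two outputs is a thresholded ReLU network. These have VC dimension $V=O(W(L+1)\log W)$ (Bartlett et al., 2019). Hence there are at most $e^{CV\log n}$ decision patterns on $T$. By Hoeffding's maximal inequality, $T$ contributes at most $C\sqrt{|T|V\log n}$ to $n\,\mathbb E\Delta_n$. Sum over the classes and apply Cauchy–Schwarz. $\square$

### A.5 Proof of Proposition 5

We use a dyadic telescoping sum, in the spirit of Bousquet et al. (2020).

The softmax output is $C$-Lipschitz in the first-layer pre-activations, and $C\sqrt k$-Lipschitz in $\mathbf w$. It therefore suffices to take $\mathbf w$ in an $n^{-2}$-net, of size at most $e^{Ck\log n}$.

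Let $U_j$ be independent uniform variables on $[0,1]$. Put $S_t=\{j:U_j\le2^{-t}\}$ for $0\le t\le T=\lceil2\log_2n\rceil$. Let $\mathbf p_i^t$ be the output on the input $Y^{S_t}$. Define $D_i^0=\mathbf p_i^0$ and $D_i^t=\mathbf p_i^t-\mathbf p_i^{t-1}$.

The set $S_T$ is empty with probability at least $1-1/n$, and $D_i^t$ does not depend on $U_i$. Hence

$$\sum_i\langle r_i,\mathbf p_i\rangle=\sum_{t=0}^T2^t\,\mathbb E_U\sum_{i\in S_t}\langle r_i,D_i^t\rangle+O(1).$$

Given $U$ and the symbols outside $S_t$, the vectors $D_i^t$ are fixed for each $\mathbf w$. Hoeffding's lemma gives, for every $\eta>0$,

$$\mathbb E\max_{\mathbf w}\Big(\Big|\sum_{i\in S_t}\langle r_i,D_i^t\rangle\Big|-C\eta\sum_{i\in S_t}\|D_i^t\|_2^2\Big)\le\frac{Ck\log n}\eta .$$

Now choose $\mathbf w$, as a function of $Z^n$ alone, to maximize $|\sum_i\langle r_i,\mathbf p_i\rangle|$. Apply (2) and (1) to its first-layer filters, whose center taps are zero. This gives

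$$\mathbb E\sum_{i\in S_t}\|D_i^t\|_2^2\le Cn\,(4^{-t}+8^{-t}\log^2n).$$

After optimizing $\eta$, level $t$ contributes at most $C\sqrt{nk\log n}\,(1+2^{-t/2}\log n)$. Summing over $t$ and dividing by $n$ completes the proof. $\square$
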